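\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ug}{\underline{\gamma}}

\begin{document}

\title{\bf A Short Proof of the Regret Bounds for\\ Data-Driven Brownian Reflection Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Yao and Yin analyzed three algorithms that learn where to reflect a Brownian motion whose drift and volatility are unknown. They bounded the expected regret by $O(\sqrt T)$ for a learn-then-optimize algorithm and by $O(\log T)$ for two adaptive-updating algorithms. We give a short, self-contained proof of all three bounds under the same assumptions. It rests on the first-order equation $c'=\gamma(c-h)$, which links the holding cost $h$ to the stationary cost $c$. With It\^o's formula, this equation bounds the transient regret, and the same computation bounds the estimation error. With an integration by parts, it gives a global quadratic bound on the cost of that error. The proof needs no convergence to stationarity, no implicit function theorem and no splitting into good and bad events.
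\end{abstract}

\section{Introduction}\label{sec:1}

Reflection at a fixed level is a basic policy for Brownian models of queues and inventories \citep{harrison}. For a Brownian motion with drift $\theta<0$ and volatility $\sigma$, the level with the smallest long-run average holding cost is determined by $\gamma=-2\theta/\sigma^2$. A controller who does not know $\gamma$ has to estimate it from the path being controlled. The resulting excess cost up to time $T$ is the regret.

\citet{pyy} proposed three algorithms for this problem: learn-then-optimize (LTO), adaptive-updating (AU) and full-history adaptive-updating (AU-FH). They proved that the regret is $O(\sqrt T)$ for the first and $O(\log T)$ for the other two. Their analysis comprises sixteen lemmas and eight propositions, and it invokes an exponential ergodicity theorem of \citet{sarantsev}.

Our contribution is a simpler proof of these results (Theorems~\ref{thm:LTO} and~\ref{thm:AU}). We keep the division of the regret into exploration, transient and learning parts, and we replace the analysis of the last two parts by two short computations. The probabilistic tools are It\^o's formula, the It\^o isometry and Doob's maximal inequality.

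The transient regret is the gap between the running cost and the stationary cost of the level in use. \citet{pyy} condition on the past at each update, bound the distance to stationarity at each later time, and integrate. Only the time integral is needed, and It\^o's formula gives it exactly: it is a stochastic integral plus one boundary term for each level used (Proposition~\ref{prop:ito}). The formula allows random levels and general test functions. Its first moment, for the holding cost, bounds the transient regret. Its second moment, for the identity function, bounds the mean squared error of all three estimators.

The learning regret is the stationary cost of using a wrong level. \citet{pyy} show that the level is a locally Lipschitz function of the estimate, and they treat separately the event that the estimate is far from $\gamma$. We never estimate the distance between the learned and optimal levels. An integration by parts shows that the \emph{slope} of the stationary cost at the learned level is a bounded multiple of the error in $1/\gamma$. The cost gap is at most a constant times the squared slope, so we obtain a quadratic bound for every value of the estimate (Proposition~\ref{prop:gap}).

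\subsection{Literature Review}\label{sec:1.1}

The full-information problem was solved by \citet{yang}. The learning problem, the algorithms and both theorems are due to \citet{pyy}, whose proof is the only earlier one we know. Besides their regret decomposition, we reuse their moving boundary Skorokhod formula, their comparison with reflection at zero, their integrating factor for the optimality equation, and their observation that truncation can only reduce the error in $1/\gamma$. Their mean squared error bound (Lemma~12 there) is proved by the case of Proposition~\ref{prop:ito} with a linear test function and one fixed level. \citet{ankirchner} had used that argument, with algorithms of the same design, in a drift control problem.

Turning an accumulated cost into a martingale through a Poisson equation is a classical method. It was used in adaptive control by \citet{mandl}; see \citet{wangglynn} for the initial transient of reflected Brownian motion. \citet{cao} bound regret by the integrated squared estimation error in a market making model. The closest general statement is Theorem~2.5 of \citet{lee}, which bounds trading regret in terms of the number of updates and a weighted sum of mean squared errors. Our bound \eqref{eq:master} has the same form. That theorem concerns a price process unaffected by the control, and it takes a Poisson identity, a moment bound and a quadratic loss bound as hypotheses. Their counterparts for reflection control are what we prove here.

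Proposition~\ref{prop:gap} combines two familiar ideas: the gradient inequality of \citet{polyak} and the resolvent equation, here for the translation semigroup. \citet{blanchet} assume a gradient inequality of this kind and use it in a similar way to bound the loss of a greedy policy. None of the results mentioned in this subsection is used as a step in our proof.

\subsection{Organization}\label{sec:1.2}

Section~\ref{sec:2} states the model and the theorems. Section~\ref{sec:3} constructs the controlled paths and splits the regret. Sections~\ref{sec:4} and~\ref{sec:5} contain the two main computations, and Section~\ref{sec:6} combines them. Section~\ref{sec:7} comments on the scope of the argument. The appendix proves two elementary supporting lemmas.

\section{Model and Main Results}\label{sec:2}

\subsection{Model}\label{sec:2.1}

Let $B$ be a standard Brownian motion with respect to a filtration $\{\cF_t\}$, and fix $\theta<0$, $\sigma>0$ and $x\ge0$. A nondecreasing adapted control $Y$ produces the state
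\[
Z(t)=x+X(t)+Y(t),\qquad X(t):=\theta t+\sigma B(t).
\]
The controller knows the holding cost $h$ and a number $\ug$ with $0<\ug\le\gamma:=-2\theta/\sigma^2$. The conditions on $h$ are those of \citet{pyy}.

\begin{assumption}\label{ass}
The function $h:\R\to[0,\infty)$ is continuous, and
\begin{enumerate}[$(i)$]
\item it increases strictly on $[0,\infty)$ and has a continuous, strictly negative derivative on $(-\infty,0)$;
\item $h(z)\to\infty$ as $z\to-\infty$;
\item $h(z)=O(e^{bz})$ as $z\to+\infty$, for some $b\in(0,\ug/2)$.
\end{enumerate}
\end{assumption}

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $|J|$ for the length of an interval. The symbol $\lesssim$ denotes an inequality up to a constant factor. This factor may depend on $h,b,\theta,\sigma,\ug,x$, and on the test function $f$ when there is one. It never depends on time, on the policy or on the variable $u$ below.

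\subsection{Optimal Reflection Control under Full Information}\label{sec:2.2}

Let $\cE$ be the vector space of continuous functions $f:\R\to\R$ with $f(z)=O(e^{bz})$ as $z\to+\infty$. It contains $h$ and the identity function, and it is closed under taking antiderivatives. For $f\in\cE$ and $u\ge\ug$, put
\[
P_uf(r):=\int_0^\infty f(r+y)\,ue^{-uy}\dd y=ue^{ur}\int_r^\infty f(z)e^{-uz}\dd z .
\]
Since $u/(u-b)\le2$, the first expression gives
\begin{equation}\label{eq:growth}
|P_uf(r)|\le 2e^{br}\sup_{z\ge r}e^{-bz}|f(z)|,
\end{equation}
and differentiating the second gives
\begin{equation}\label{eq:ode}
(P_uf)'=u\,(P_uf-f).
\end{equation}
In particular, $P_uf$ and its derivative belong to $\cE$.

Under reflection at $r$, the stationary law of $Z-r$ is exponential with rate $\gamma$. We therefore call
\[
c:=P_\gamma h
\]
the stationary cost. A controller who believes that the parameter equals $u$ chooses the level by solving the optimality equation
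\begin{equation}\label{eq:opt}
P_uh(r)=h(r).
\end{equation}

\begin{lemma}\label{lem:root}
There is $K>0$ such that, for every $u\ge\ug$, equation \eqref{eq:opt} has exactly one real solution $r(u)$, and $-K<r(u)<0$. The map $u\mapsto r(u)$ is Borel measurable.
\end{lemma}

The proof is in Appendix~\ref{app}. Let $r^*:=r(\gamma)$, and let $Z^*$ be the state under reflection at $r^*$, started from $x$. The regret of a policy with state $Z$ is
\[
R(x,T):=\E\int_0^T\bigl(h(Z(t))-h(Z^*(t))\bigr)\dd t .
\]
This benchmark is chosen because reflection at $r^*$ minimizes the long-run average cost \citep{yang}. Our proof uses neither this optimality nor the interpretation of $c$ as a stationary cost.

\subsection{Data-Driven Adaptive Reflection Control}\label{sec:2.3}

Each algorithm has deterministic update times $0=\tau_0<\tau_1<\cdots$. On $I_k:=[\tau_k,\tau_{k+1})$ it reflects the state at the level $\rho(t):=r_k$, starting with $r_0=0$. At each finite $\tau_k$ with $k\ge1$, it uses the observations from a window $J_k\subseteq[0,\tau_k)$ to compute
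\begin{equation}\label{eq:alg}
q_k:=\frac1{|J_k|}\int_{J_k}\bigl(Z(t)-\rho(t)\bigr)\dd t,\qquad
\hat\gamma_k:=\frac1{q_k}\vee\ug,\qquad r_k:=r(\hat\gamma_k).
\end{equation}
If the state is below the new level, it is moved up to that level at once. The algorithms differ only in their update times and windows:
\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Update times & Window\\
\midrule
LTO & $\tau_1=\tau$, $\tau_2=\infty$ & $J_1=[0,\tau)$\\
AU & $\tau_k=2^k-1$ & $J_k=[\tau_{k-1},\tau_k)$\\
AU-FH & $\tau_k=2^k-1$ & $J_k=[0,\tau_k)$\\
\bottomrule
\end{tabular}
\end{center}

The following are Theorems~1 and~2 of \citet{pyy}. In both, Assumption~\ref{ass} holds, $x\ge0$, and the constants are finite and depend only on $h,\theta,\sigma,\ug$ and $x$.

\begin{theorem}\label{thm:LTO}
For every $T\ge1$, the LTO algorithm with $\tau=\sqrt T$ has
\[
R^{\mathrm{LTO}}(x,T)\le C_1\bigl(1+\sqrt T\bigr).
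\]
\end{theorem}

\begin{theorem}\label{thm:AU}
For every $T\ge1$, the AU and AU-FH algorithms have
\[
R^{\mathrm{AU}}(x,T)\le C_2(1+\log T),\qquad R^{\mathrm{AU\text{-}FH}}(x,T)\le C_3(1+\log T).
\]
\end{theorem}

\section{Sample-Path Construction and Regret Decomposition}\label{sec:3}

We treat the algorithms and the benchmark together. A \emph{stepwise policy} consists of a deterministic partition of $[0,\infty)$ into consecutive intervals $I_k=[\tau_k,\tau_{k+1})$, together with $\cF_{\tau_k}$-measurable levels $r_k\in[-K,0]$. With $\rho=r_k$ on $I_k$, its control is given by the Skorokhod formula
\begin{equation}\label{eq:skorokhod}
Y(t)=\sup_{0\le s\le t}\bigl(\rho(s)-x-X(s)\bigr)^+ .
\end{equation}
Thus $Z\ge\rho\ge-K$. Within $I_k$, the control is continuous and increases only when $Z=r_k$. At an update, $Z(\tau_k)=Z(\tau_k-)\vee r_k$.

Reflection at $r^*$ is a stepwise policy with a single interval. The three algorithms are stepwise policies by Lemma~\ref{lem:root} and induction on $k$. Here $q_k>0$ almost surely, since otherwise $Z$ would be constant on $I_{k-1}$, and the Brownian path $X$ would be monotone there.

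For $f\in\cE$ and a deterministic bounded interval $J=[s,t)\subset[0,\infty)$, define
\[
D_f(J):=\int_J\bigl(f(Z(v))-P_\gamma f(\rho(v))\bigr)\dd v,
\]
and let $D_f^*(J)$ be the same quantity for the benchmark. Given $T\ge1$, define $N$ by $\tau_N<T\le\tau_{N+1}$ and put $\ell_k:=|I_k\cap[0,T)|$. For each algorithm, adding and subtracting $c(\rho(t))$ and $c(r^*)$ gives
\begin{equation}\label{eq:decomp}
R(x,T)=\underbrace{\ell_0\bigl(c(0)-c(r^*)\bigr)}_{\text{exploration}}
+\underbrace{\E D_h([0,T))-\E D_h^*([0,T))}_{\text{transient}}
+\underbrace{\sum_{k=1}^N\ell_k\,\E\bigl[c(r_k)-c(r^*)\bigr]}_{\text{learning}} .
\end{equation}
The expectations are finite because $c$ is bounded on $[-K,0]$ and because of the following moment bound, which is proved in Appendix~\ref{app}. We set $Z(0-):=x$.

\begin{lemma}\label{lem:moment}
Let $f\in\cE$. For every stepwise policy and every $t\ge0$,
\[
\|f(Z(t))\|_2+\|f(Z(t-))\|_2\lesssim1 .
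\]
\end{lemma}

\section{Transient Regret Analysis}\label{sec:4}

\begin{proposition}\label{prop:ito}
Let $f\in\cE$. For every stepwise policy, if $J$ meets $n$ of the intervals $I_k$, then
\[
|\E D_f(J)|\lesssim n,\qquad \|D_f(J)\|_2\lesssim n+\sqrt{|J|}.
\]
\end{proposition}

\begin{proof}
Let $g:=P_\gamma f$, and let $G(z):=\int_0^zg(y)\dd y$. Both functions are in $\cE$. By \eqref{eq:ode} and $\sigma^2\gamma/2=-\theta$, the function $G$ is $C^2$ and
\[
\theta G'+\tfrac12\sigma^2G''=\theta g-\theta(g-f)=\theta f .
\]
Suppose first that $[s,t)\subseteq I_k$. On this interval $Y$ is continuous and increases only when $Z=r_k$, so It\^o's formula reads
\[
G(Z(t-))-G(Z(s))=\theta\int_s^tf(Z)\dd v+\sigma\int_s^tg(Z)\dd B+g(r_k)\bigl(Y(t-)-Y(s)\bigr).
\]
Substitute $Y(t-)-Y(s)=Z(t-)-Z(s)-\theta(t-s)-\sigma(B(t)-B(s))$. The factor $g(r_k)$ is bounded and $\cF_s$-measurable, so it can be moved inside the stochastic integral. We obtain
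\begin{equation}\label{eq:identity}
\theta D_f([s,t))=\Bigl[G(z)-g(r_k)z\Bigr]_{z=Z(s)}^{z=Z(t-)}-\sigma\int_s^t\bigl(g(Z)-g(\rho)\bigr)\dd B .
\end{equation}
By Lemma~\ref{lem:moment} and the boundedness of $g$ on $[-K,0]$, the bracket has $L^2$ norm $\lesssim1$, and so does the integrand at each time.

Now cut $J$ at the update times and add the $n$ identities \eqref{eq:identity}. The brackets contribute a term of $L^2$ norm $\lesssim n$. The stochastic integrals combine into a single integral over $J$. It has mean zero and, by the It\^o isometry, $L^2$ norm $\lesssim\sqrt{|J|}$. Both bounds follow.
\end{proof}

Take $f=h$ and $J=[0,T)$. We have $n=N+1$ for the algorithm and $n=1$ for the benchmark, so the transient regret satisfies
\begin{equation}\label{eq:transient}
\bigl|\E D_h([0,T))-\E D_h^*([0,T))\bigr|\lesssim N+1 .
\end{equation}

\section{Learning Regret Analysis}\label{sec:5}

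We first bound the stationary cost gap by the squared error in $1/\gamma$. We then read off the mean of that squared error from Proposition~\ref{prop:ito}.

\subsection{Global Quadratic Bound}\label{sec:5.1}

\begin{proposition}\label{prop:gap}
For all $u\ge\ug$,
\[
c(r(u))-c(r^*)\lesssim\Bigl(\frac1u-\frac1\gamma\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:ode}, $c'=\gamma(c-h)$, which vanishes exactly at $r^*$ by Lemma~\ref{lem:root}. Since $r^*<0$, the same equation shows that $c$ is $C^2$ near $r^*$, with $c''(r^*)=-\gamma h'(r^*)>0$. By l'H\^opital's rule, the ratio $(c(r)-c(r^*))/c'(r)^2$ tends to $1/(2c''(r^*))$ as $r\to r^*$. It therefore extends to a continuous function on $[-K,0]$, and hence
\begin{equation}\label{eq:polyak}
c(r)-c(r^*)\lesssim c'(r)^2\qquad\text{uniformly in }r\in[-K,0].
\end{equation}

It remains to compute the slope at $r(u)$. Integration by parts gives $P_uc=c+P_u(c')/u$. Applying $P_u$ to $h=c-c'/\gamma$, we get
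\[
P_uh=c+\Bigl(\frac1u-\frac1\gamma\Bigr)P_u(c').
\]
At the point $r(u)$, the left side equals $h=c-c'/\gamma$ by \eqref{eq:opt}. Therefore
\begin{equation}\label{eq:slope}
c'(r(u))=\gamma\Bigl(\frac1\gamma-\frac1u\Bigr)P_u(c')(r(u)).
\end{equation}
Since $c'\in\cE$ and $r(u)\in[-K,0]$, inequality \eqref{eq:growth} bounds the last factor in absolute value by the finite constant $2\sup_{z\ge-K}e^{-bz}|c'(z)|$. Inserting \eqref{eq:slope} into \eqref{eq:polyak} finishes the proof.
\end{proof}

\subsection{Learning Regret Bound}\label{sec:5.2}

Take $f(z)=z$. Then $P_\gamma f(r)=r+1/\gamma$, so \eqref{eq:alg} says that
\[
q_k-\frac1\gamma=\frac{D_f(J_k)}{|J_k|}.
\]
The number $n$ of intervals that meet $J_k$ satisfies $n^2\le2|J_k|$. Indeed, $n=1\le|J_k|$ for AU and for LTO with $\tau\ge1$, while for AU-FH we have $n=k$ and $|J_k|=2^k-1\ge k^2/2$. Proposition~\ref{prop:ito} thus gives $\|D_f(J_k)\|_2^2\lesssim|J_k|$.

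Because $1/\gamma\le1/\ug$, the number $1/\hat\gamma_k=q_k\wedge(1/\ug)$ is at least as close to $1/\gamma$ as $q_k$ is. Applying Proposition~\ref{prop:gap} with $u=\hat\gamma_k$, we conclude that for all three algorithms
\begin{equation}\label{eq:learning}
\E\bigl[c(r_k)-c(r^*)\bigr]\lesssim\E\Bigl[\Bigl(q_k-\frac1\gamma\Bigr)^2\Bigr]\lesssim\frac1{|J_k|}.
\end{equation}

\section{Proofs of the Main Results}\label{sec:6}

The exploration term in \eqref{eq:decomp} is $\lesssim\tau_1$. Together with \eqref{eq:transient} and \eqref{eq:learning}, this gives
\begin{equation}\label{eq:master}
R(x,T)\lesssim\tau_1+(N+1)+\sum_{k=1}^N\frac{\ell_k}{|J_k|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:LTO}]
Here $N\le1$ and $\tau_1=|J_1|=\sqrt T\ge1$. If $N=1$, then $\ell_1\le T$. The right side of \eqref{eq:master} is therefore at most $2+2\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AU}]
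For both algorithms, $\tau_1=1$, $\ell_k\le2^k$ and $|J_k|\ge2^{k-1}$. The right side of \eqref{eq:master} is therefore at most $3N+2$. Finally, $2^N-1<T$ and $T\ge1$ imply $N\le1+\log_2T$.
\end{proof}

\section{Concluding Remarks}\label{sec:7}

We have derived both regret theorems from the identities \eqref{eq:identity} and \eqref{eq:slope}, each a consequence of \eqref{eq:ode}. The argument controls only time integrals, so it does not reproduce the rate of convergence to stationarity that \citet{pyy} obtain along the way.

Assumption~\ref{ass}$(ii)$ is used only in Lemma~\ref{lem:root}, to find $K>0$ with $h(-K)>P_{\ug}h(0)$. It can be replaced by the existence of such a $K$. The theorems then also cover the bounded cost $h(z)=1-e^{-|z|}$, for which $P_{\ug}h(0)=1/(1+\ug)<1$. This cost appears in the simulations of \citet{pyy}, although it does not satisfy $(ii)$.

\appendix
\section{Proofs in Sections~\ref{sec:2} and~\ref{sec:3}}\label{app}

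\begin{proof}[Proof of Lemma~\ref{lem:root}]
By Assumption~\ref{ass}$(ii)$, choose $K>0$ with $h(-K)>P_{\ug}h(0)$. Fix $u\ge\ug$. The solutions of \eqref{eq:opt} are the zeros of the continuous function
\[
H(r):=e^{-ur}\bigl(P_uh(r)-h(r)\bigr).
\]
It is positive on $[0,\infty)$, because $h$ increases strictly there. For $r<0$, equation \eqref{eq:ode} gives
\[
H'(r)=-e^{-ur}h'(r)\ge-h'(r)>0 .
\]
So on $(-\infty,0]$ the function $H$ increases strictly and $H+h$ is nondecreasing. Consequently
\[
H(-K)+h(-K)\le H(0)+h(0)=\int_0^\infty h(y/u)e^{-y}\dd y\le P_{\ug}h(0)<h(-K).
\]
Thus $H(-K)<0$, and $H$ has a unique zero, which lies in $(-K,0)$. For every real $a$, the set $\{u:r(u)<a\}=\{u:P_uh(a)>h(a)\}$ is Borel, which proves measurability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We have $|f(z)|\lesssim e^{bz}$ on $[-K,\infty)$, and $-K\le Z(t-)\le Z(t)$. It is therefore enough to bound $\E e^{2bZ(t)}$. Since $\rho\le0\le x$ and $X(0)=0$, formula \eqref{eq:skorokhod} gives
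\[
Z(t)-x\le\max_{0\le s\le t}\bigl(X(t)-X(s)\bigr).
\]
By time reversal, the right side has the law of $\max_{s\le t}X(s)$. The process $e^{\gamma X}$ is a positive martingale with mean one, because $\gamma\theta+\gamma^2\sigma^2/2=0$. Doob's maximal inequality now yields $\mathbb{P}(Z(t)-x\ge y)\le e^{-\gamma y}$ for $y\ge0$. As $2b<\gamma$,
\[
\E e^{2bZ(t)}\le\frac{\gamma\,e^{2bx}}{\gamma-2b}.\qedhere
\]
\end{proof}

\end{document}
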